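# How Long Finite Time Can Be: Sample Schedules for EM on Two Unequal Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Domingos and Hulten proposed reproducing the model that EM would learn from infinite data by running iteration $i$ on $n_i$ examples, with $\sum n_i$ as small as possible. We determine this minimum, up to a constant factor in the exponent, for a family of correctly specified mixtures when each iteration draws fresh examples. The mixtures have two spherical Gaussian components in $D\to\infty$ dimensions, with known equal weights, known variances $1$ and $1/(1-\eta)$ where $D^{-0.49}\le\eta=o(1)$, and means of norm $o(\eta\sqrt D)$. From a standard Gaussian start, infinite-data EM finds the true means, up to negligible error, in two iterations. From the same start, the best adaptive schedule needs $\exp\Theta(\min\{\eta^2D,\ \eta^{-1}\ln D\})$ examples, which can be as many as $\exp\Theta(D^{1/3}\ln^{2/3}D)$. On a fixed data set, EM has a sharp threshold at $\exp((1+o(1))\eta^2D/16)$ examples. Any learner that certifies its answer with a distribution-free guarantee needs that many as well.

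## 1 A Limit to Large-Scale Learning

When data is plentiful, a natural target for a learner is the model it would produce from an unlimited supply. Domingos and Hulten [9] proposed reaching this target by giving each step of the learner only as many examples as it needs. Their VFEM algorithm does so for the means of a Gaussian mixture with known weights and covariances. Its loss bound involves quantities measured during the run, so it leaves open how large the required samples can be. One might hope that a better bound and a better schedule would make them polynomial, at least when the model is correct and infinite-data EM quickly finds the truth. We show that this is false with only two components.

Consider two Gaussians, one slightly wider than the other. In high dimension a random initial mean is far from every example, and distance costs the wide component less than the narrow one. The wide component therefore claims almost all the data. With infinite data this does no harm, because the narrow mean moves to the average of a remote tail, where the noise cancels. With finite data it moves to an average of very few examples. The noise does not cancel, and the next iteration faces the same difficulty.

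For the mixtures and starts described in the abstract, we prove that the following hold with probability tending to one.

1. Infinite-data EM reaches the true means, up to negligible error, in two iterations. In fact it reaches them from every start (Section 2).

2. With fresh examples in each iteration, the optimal total number of examples is $\exp\Theta(\min\{\eta^2D,\eta^{-1}\ln D\})$. If every iteration must use at least $D$ examples and $\eta=D^{-1/4}$, it is $\exp\Theta(\sqrt D)$ (Sections 3 and 4).

3. On a fixed data set of size $N$, EM fails if $\ln N$ is below $\eta^2D/16$ by a constant factor, and succeeds if it is above by a constant factor (Section 5).

Section 5 also extends the last lower bound to any learner, EM or otherwise, that gives a distribution-free certificate of the kind VFEM aims for.

Balakrishnan et al. [2] analyze finite-data EM as a perturbation of infinite-data EM. For two Gaussians of equal variance, infinite-data EM converges globally [7, 13], and in the symmetric model nearly linear samples suffice from a small random start, with fresh batches [7] or without [12]. In the negative results of Jin et al. [10] and Zhang et al. [14], it is already the infinite-data algorithm that fails. The closest finite-data result is that of Lederman et al. [11], who show that an example's pull on its own centroid freezes $k$-means when the noise is high and $D\gtrsim N^3$. The same pull appears in Section 5, with $N$ nearly exponential in $D$. It cannot operate on fresh batches, which need a different argument. We know of no earlier superpolynomial lower bound over all schedules on a correctly specified mixture that infinite-data EM solves. Starved components in high-dimensional EM are discussed by Dasgupta and Schulman [6], and the collapse of weights onto a few examples is well known in importance sampling [3, 5].

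## 2 A Loss Bound for Infinite-Data EM

Let $D\to\infty$, with $D^{-0.49}\le\eta=o(1)$, and put

$$v=\frac1{1-\eta},\qquad H=\eta^2D .$$

Thus $D^{0.02}\le H=o(D)$, and a factor $e^{-cH}$ absorbs any polynomial in $D$. Examples are drawn from

$$P=\tfrac12\mathcal N(\theta_1,I)+\tfrac12\mathcal N(\theta_2,vI),\qquad \|\theta_1\|,\|\theta_2\|\le B=o(\sqrt H).$$

We may assume $B\to\infty$. We write an example as $x=\theta+\sigma g$, where $g$ is standard Gaussian and $(\theta,\sigma^2)$ are the parameters of its source, *narrow* or *wide*. The letters $c,C$ denote positive constants, all claims are for large $D$, and "whp" means with probability tending to one.

A model is a pair $(a,b)$ of means for the narrow and wide components. The loss between two models is the sum of the squared distances between corresponding means. The E step gives the narrow component the weight $w(x)=1/(1+e^{-\lambda(x)})$, where

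$$\lambda(x)=\tfrac12\left(D\ln v-\|x-a\|^2+(1-\eta)\|x-b\|^2\right)=r(x)+\langle x,u\rangle-q/2,\tag{1}$$

$$r(x)=\tfrac12(D\ln v-\eta\|x\|^2),\qquad u=a-(1-\eta)b,\qquad q=\|a\|^2-(1-\eta)\|b\|^2 .$$

Primes denote values after one iteration. Infinite-data EM sets $a'=E[wx]/Ew$ and $b'=E[(1-w)x]/E[1-w]$. As in [9], it stops when the loss between successive models is at most a fixed $\gamma>0$. We call its output $M_\infty$, and measure loss relative to $M_\infty$ unless stated otherwise. On a batch forming the columns of a $D\times n$ matrix $X$, EM sets $a'=Xp$ and $b'=X\bar p$. Here $p$ and $\bar p$ are the vectors $(w(x_j))$ and $(1-w(x_j))$, each normalized to sum to one.

We use three standard facts.

* A 1-Lipschitz function of $g$ has variance at most 1, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [8].
* For $n\le D$, the singular values of a $D\times n$ standard Gaussian matrix lie in $\sqrt D\pm(\sqrt n+t)$, except with probability $2e^{-t^2/2}$ [8].
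* If $Ee^{\beta Y}\le e^{\beta m+\beta^2\nu/2}$ for all $\beta\ge0$, and $0\le f\le1$, then
$$E[fY]/Ef\le m+\sqrt{2\nu\ln(1/Ef)} .\tag{2}$$
This follows by optimizing $\beta$ in Jensen's bound $\exp(\beta E[fY]/Ef)\le Ee^{\beta Y}/Ef$.

By the first fact, except with probability $e^{-D/3}$, the mean of $n$ examples satisfies

$$\|\bar x\|\le B+2\sqrt{D/n}.\tag{3}$$

Given a model, call an example *regular* if $|\|x\|-\sigma\sqrt D|\le\sqrt H/50$ and $|\langle x,u\rangle|\le\|u\|\sqrt H/50$. This has probability at least $1-e^{-cH}$. A regular example has $\|x\|^2\in\sigma^2D(1\pm\eta/20)$. Since $\ln v-\eta$ and $\eta v-\ln v$ are both $(1+o(1))\eta^2/2$, it has $r(x)\in[0.2H,0.3H]$ if narrow, and $r(x)\in[-0.3H,-0.2H]$ if wide. Equation 1 then singles out two kinds of model.

* A model is **starved** if $q\ge4H$ and $q\ge\frac12\sqrt H\|u\|$. Every regular example then has $\lambda\le0.3H+q/25-q/2\le-H$.
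* A model is **balanced** if $|q|\le H/4$ and $\|u\|\le\sqrt H$. Regular narrow examples then have $\lambda\ge H/20$, and regular wide ones have $\lambda\le-H/20$.

By the Cauchy–Schwarz inequality, one infinite-data iteration takes a balanced model to within $e^{-cH}$ of $(\theta_1,\theta_2)$. Writing $\rho=\|a\|+\|b\|$, every model with $\rho\le\sqrt H/2$ is balanced.

The start is always independent of the training examples. We reserve the symbol $h$ for its value of $q/(2\|u\|)$, and call it **ordinary** if

$$\sqrt D/2\le\|a\|=O(\sqrt D),\qquad\|u\|\ge\sqrt D,\qquad\sqrt H/4\le h=O(\sqrt H).$$

An ordinary start has $q\ge\eta D/2\ge4H$, and so is starved.

Random starts are typically ordinary. Suppose the $2D$ coordinates are drawn independently from a fixed law with mean zero, variance $s\ge1$ and finite fourth moment. Then $\|a\|^2$, $\|b\|^2$ and $\langle a,b\rangle$ fluctuate on the scale $\sqrt D=o(\eta D)$. Hence whp $q=(s+o(1))\eta D$ and $\|u\|^2=(2s+o(1))D$, and the start is ordinary with

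$$h^2/2=(s+o(1))\,\eta^2D/16.\tag{4}$$

If instead $a$ and $b$ are two random examples, the same calculation gives an ordinary start with probability $3/4-o(1)$. The exception is that $a$ is narrow and $b$ is wide.

Call $y$ a *boundary point* of a model if $\|y-a\|^2=(1-\eta)\|y-b\|^2$.

**Lemma 1.** *If $y$ is a boundary point, then both masses $Ew$ and $E[1-w]$ are at least $\exp(-(\|y\|+2B)^2/2)$, and an infinite-data iteration gives $\rho'\le\sqrt v\|y\|+6B$.*

*Proof.* We have

$$\lambda(y+\sigma g)=\tfrac12(D\ln v-\eta\sigma^2\|g\|^2)+\sigma\langle g,u-\eta y\rangle .$$

The first term is nonnegative if $\sigma=1$ and $\|g\|^2\le D$. It is nonpositive if $\sigma^2=v$ and $\|g\|^2\ge D$. The second term is odd in $g$. So $\{\lambda\ge0\}$ under $\mathcal N(y,I)$, and $\{\lambda\le0\}$ under $\mathcal N(y,vI)$, both have probability at least $1/4-o(1)>\Phi(-1)$, where $\Phi$ is the standard normal distribution function.

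By the Neyman–Pearson lemma, moving the mean from $y$ to the true mean leaves each event with probability at least $\Phi(-1-\|y\|-B)$. Each mass is at least a quarter of this, which gives the first claim because $B\to\infty$.

Now apply Equation 2 to $Y=\langle e,x\rangle$ for unit vectors $e$, with $m=B$ and $\nu=v$. Each new mean has norm at most $B+\sqrt v(\|y\|+2B)$, and one whose mass is at least $1/2$ has norm at most $2B$. ∎

Every model has the boundary point $(a+\sqrt{1-\eta}\,b)/(1+\sqrt{1-\eta})$, whose norm is at most $0.51\rho$. Therefore

$$\rho'\le0.6\rho+6B.\tag{5}$$

While $\rho>\sqrt H/2$, each iteration reduces $\rho$ by at least $0.3\rho$, which is too large a move for EM to stop. Once $\rho\le\sqrt H/2$, all later iterates are within $e^{-cH}$ of the truth.

For an ordinary start we can say more. The function

$$\lambda(tu/\|u\|)-\tfrac D2\ln v=(t-h)\|u\|-\eta t^2/2$$

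changes sign between $t=h$ and $t=(1+\eta)h$. There is thus a boundary point of norm $(1+o(1))h$, and $\rho\le(1+o(1))h$ after one iteration. A standard Gaussian start has $h=(1+o(1))\sqrt{H/8}$, so its first iterate is already balanced. We have proved the following.

**Theorem 1.** *From every start, infinite-data EM stops within $e^{-cH}$ of $(\theta_1,\theta_2)$. From an ordinary start it takes $O(1)$ iterations. From a standard Gaussian start, whp its second iterate is already that close.*

A starved model has $\|a\|\ge2\sqrt H$. Its loss is therefore at least $H$, even if the components are relabeled.

## 3 A Time Bound for Every Schedule

A *schedule* runs iteration $i$ of EM on $n_i\ge1$ fresh examples. It may choose $n_i$, and when to stop, using everything seen before that iteration. The optimization problem of [9] becomes the following.

**Goal:** *Minimize $\sum n_i$ over all schedules whose last iterate has loss at most $\epsilon$ with probability at least $1-\delta$, for fixed $\epsilon>0$ and $0<\delta<1$.*

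We will show that a starved model almost always stays starved, for every batch size below $e^{cH}$. The first step is to show that the largest values of $\lambda$ in a batch are widely spaced. Fix any model, and put $\Psi(t)=-\ln P(\lambda>t)$ and $V=H+\|u\|^2$.

**Lemma 2.** *Wherever $\Psi\le D/20$, we have $d\Psi/dt\le8\sqrt{\Psi/V}$.*

*Proof.* Let $z=u/\eta$ and $M^2=D+(\|z\|+B)^2$, so that $\eta^2M^2\ge V$. Up to an additive constant, $\lambda(x)=-\eta\|x-z\|^2/2$. Hence $\{\lambda>t\}$ is a ball $\mathcal B$ about $z$, whose radius $R$ satisfies $dR/dt=-1/(\eta R)$.

For either source, $E\|x-z\|\ge(D+\|\theta-z\|^2-v)^{1/2}\ge(1-o(1))M$. By concentration, $P(\|x-z\|\le M/2)\le e^{-D/10}$. Since $\Psi\le D/20$, this forces $R\ge M/2$.

Apply the divergence theorem on $\mathcal B$ to $x-z$ times the density of each source. This gives

$$R\,\frac{dP(\mathcal B)}{dR}=E[Y1_{\mathcal B}],\qquad Y=D-\|g\|^2-\langle g,\theta-z\rangle/\sigma .$$

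For either source and $\beta\ge0$,

$$Ee^{\beta Y}=e^{\beta D}(1+2\beta)^{-D/2}\exp\frac{\beta^2\|\theta-z\|^2}{2\sigma^2(1+2\beta)}\le e^{\beta^2M^2}.$$

Equation 2 yields $E[Y\mid\mathcal B]\le2M\sqrt\Psi$. Therefore $d\Psi/dt=E[Y\mid\mathcal B]/(\eta R^2)\le8\sqrt\Psi/(\eta M)$. ∎

**Lemma 3.** *Draw $n$ fresh examples, where $\ln(nD)\le D/20$, and let $1\le k\le n$. The probability that all of them have $\lambda\le0$, and yet the $k$ largest entries of $p$ sum to less than $1/3$, is at most*

$$\left(C\ln(nD)/V\right)^{k/2}+D^{-k}.$$

*Proof.* Order the examples so that $\lambda_1>\dots>\lambda_n$. Suppose $w_{2j}\le w_j/4$ for every $j\in\{k,2k,4k,\dots\}$ with $2j\le n$. Then

$$\sum_{j>k}w_j\le\sum_{i\ge0}2^ik\,4^{-i}w_k=2kw_k,$$

so the top $k$ examples carry at least a third of the weight. In the event of the lemma, some such $j$ must therefore have $w_{2j}>w_j/4$. Since $e^\lambda/2\le w\le e^\lambda$ when $\lambda\le0$, this implies $\lambda_j-\lambda_{2j}<\ln8<3$.

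The values $\xi_j=\Psi(\lambda_j)$ are the decreasing order statistics of $n$ independent unit exponentials. The probability that $\xi_k>\ln(nD)$ is at most $\binom nk(nD)^{-k}\le D^{-k}$. Otherwise Lemma 2 gives $\xi_j-\xi_{2j}\le3\alpha$, where $\alpha=8\sqrt{\ln(nD)/V}$.

Given $\xi_{2j}$, the $2j-1$ larger values exceed it by independent unit exponentials. The chance that $j$ of these excesses are at most $3\alpha$ is at most $\binom{2j-1}j(3\alpha)^j\le(12\alpha)^j$. If $24\alpha\le1$, the sum over $j\ge k$ is at most $(24\alpha)^k$. If not, that bound is trivial. ∎

**Lemma 4.** *There is $c_1>0$ with the following property. Run one iteration from a starved model on $n\le e^{c_1H}$ fresh examples. If $n\le1/(16\eta)$, the new model fails to be starved with probability at most $e^{-2c_1H}$. For larger $n$, it fails to be starved with probability at most*

$$e^{-2c_1H}+\left(C\ln(nD)/H\right)^{k/2},\qquad k=\lfloor\min\{n,\eta^{-2}\}/2500\rfloor.\tag{6}$$

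*Proof.* Except with probability $ne^{-cH}$, all the examples are regular. Then all have $\lambda\le-H$, and

$$|\bar p_j-1/n|\le2e^{-H}/n\quad\text{for all }j.\tag{7}$$

Write $X=\Theta+G$, where column $j$ of $\Theta$ is the source mean of $x_j$, and column $j$ of $G$ is $\sigma_jg_j$.

*Small batches.* Let $n\le1/(16\eta)$. The quantities $\sqrt n$, $\sqrt H$ and $\|\Theta\|\le B\sqrt n$ are all $o(\sqrt{\eta D})$, and $\sigma_j=1+O(\eta)$. So, except with probability $2e^{-H/2}$,

$$\|X^TX/D-I\|=o(\sqrt\eta).$$

The entries of $p-\bar p$ sum to zero, so Equation 7 gives $|\langle p-\bar p,\bar p\rangle|\le2e^{-H}\|p-\bar p\|\|\bar p\|$. For $d=a'-b'=X(p-\bar p)$, it follows that $|\langle d,b'\rangle|\le\frac12\sqrt\eta\,\|d\|\|b'\|$. Hence

$$q'=\|d\|^2+2\langle d,b'\rangle+\eta\|b'\|^2\ge\tfrac12\left(\|d\|^2+\eta\|b'\|^2\right).$$

Since $\|b'\|^2\ge D/(2n)\ge8\eta D$, we get $q'\ge4H$. Also $u'=d+\eta b'$, so $\|u'\|^2\le4q'$, and $\frac12\sqrt H\|u'\|\le\sqrt{Hq'}\le q'$. The new model is starved.

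*Large batches.* Let $n>1/(16\eta)$, so that $k\to\infty$. By Lemma 3, outside an event covered by the second term of Equation 6, the $k$ largest entries of $p$ sum to at least $1/3$.

Take $c_1\le1/100$. There are at most $n^{100k}\le e^{D/2500}$ sets of $100k$ columns, and $100k=o(D)$. Apply the singular value bound to each set with $t=\sqrt D/20$. Except with probability $e^{-cD}$, every vector $\omega$ with at most $100k$ nonzero entries satisfies

$$0.9\sqrt D\|\omega\|\le\|G\omega\|\le1.1\sqrt D\|\omega\|.$$

We now use the block decomposition of Candès et al. [4]. Sort $p$ in decreasing order and cut it into blocks $p^{(0)},p^{(1)},\dots$ of $100k$ entries. Then $\|p^{(0)}\|\ge1/(3\sqrt k)$ and $\|p^{(i+1)}\|\le\|p^{(i)}\|_1/(10\sqrt k)$. Consequently

$$\|Gp\|\ge\|Gp^{(0)}\|-\sum_{i\ge1}\|Gp^{(i)}\|\ge(0.3-0.11)\sqrt{D/k}\ge9.5A,$$

where $A=\max\{\sqrt{D/n},\sqrt H\}$. As $\|\Theta p\|\le B$, we obtain $\|a'\|\ge9A$. Equations 3 and 7 give $\|b'\|\le3A$. Thus $q'\ge\frac89\|a'\|^2\ge72H$, and $\|u'\|\le\frac43\|a'\|$, so $q'\ge6\sqrt H\|u'\|$. The new model is again starved.

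For small $c_1$, the exceptional probabilities other than that of Lemma 3 total at most $e^{-2c_1H}$. ∎

**Theorem 2.** *Let $\Lambda=\min\{\eta^2D,\ \eta^{-1}\ln D\}$. There is $c>0$ such that, for every starved start and every schedule, with probability at least $1-e^{-c\Lambda}$, all iterates computed within the first $e^{c\Lambda}$ examples have loss at least $H$. For schedules with all $n_i\ge D$, the same holds with $\min\{\eta^2D,\eta^{-2}\}$ in place of $\Lambda$.*

*Proof.* Take $c\le c_1$ small enough that $C\ln(nD)/H\le1/4$ whenever $n\le e^{cH}$. The second term of Equation 6 is then at most $2^{-k}$. We bound this term for $1/(16\eta)<n\le e^{c\Lambda}$ in two cases.

If $n\le e^{\sqrt H}$, then $C\ln(nD)/H\le D^{-1/200}$ and $k=\Omega(1/\eta)$. The term is $\exp(-\Omega(\eta^{-1}\ln D))$.

If $n>e^{\sqrt H}$, then $\eta^{-1}\ln D\ge\ln n>\sqrt H\ge\ln^2D$, so $\eta^{-1}\ge\ln D$. Here $k=\Omega(\eta^{-2})=\Omega(\eta^{-1}\ln D)$, and the same bound follows.

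Conditionally on the past, an iteration within the budget thus ends starvation with probability at most $2e^{-c_2\Lambda}$, where $c_2>0$ does not depend on $c$. There are at most $e^{c\Lambda}$ such iterations. A union bound with $c\le c_2/3$ proves the first claim. If all $n_i\ge D$, then $k=\Omega(\eta^{-2})$ in every iteration, and the bound $2^{-k}$ proves the second. ∎

## 4 A Matching Schedule

The two terms of $\Lambda$ correspond to two ways of ending starvation. The first is to draw enough examples to see the tail that infinite-data EM uses. For an ordinary start, define

$$N^*=e^{h^2/2}=e^{\Theta(H)}.$$

**Lemma 5.** *Fix $\tau>0$ and an ordinary start, and let $N\ge(N^*)^{1+\tau}$. Run EM with $N$ examples per iteration, either fresh or the same each time. Whp it stops after $O(1)$ iterations with loss $o(1)$.*

*Proof.* In the first iteration, let $f$ be $w$ or $1-w$, and let $Z=Ef$. Lemma 1, applied to the boundary point of norm $(1+o(1))h$, gives $Z\ge(N^*)^{-1-o(1)}$. So $NZ$ is superpolynomial in $D$. Splitting at $\|x\|=D$ shows that $E[f^2(1+\|x\|^2)]\le2D^2Z$. By Chebyshev's inequality, whp the sample averages of $f$ and $fx$ have errors $o(Z/D)$. The infinite-data means have norm $O(\sqrt H)$, so the first iterate is within $o(1)$ of them. In particular, it has $\rho\le1.01h$.

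Any model with $\rho\le1.01h$ has a boundary point of norm at most $0.52h$. By Lemma 1, both its masses are at least $N^{-0.28}$.

The function $w$ is an average of indicators of balls, and balls have VC dimension $D+1$. Write $\hat E$ for the sample average. For any square-integrable $\varphi$, symmetrization and Sauer's lemma give the standard bound

$$E\sup_{\text{balls }\mathcal B}\left|\hat E[\varphi1_{\mathcal B}]-E[\varphi1_{\mathcal B}]\right|\le C\sqrt{E[\varphi^2]\,D\ln N/N}.$$

Take $\varphi$ to be $1$ and each coordinate of $x$. By Markov's inequality, whp the sample averages of $w$, $wx$, $1-w$ and $(1-w)x$ have errors at most $N^{-0.4}$, for all models at once. Every iteration from a model with $\rho\le1.01h$ is then within $o(1)$ of the infinite-data iteration. So Equation 5 holds with $7B$ in place of $6B$, the bound $\rho\le1.01h$ persists, and the argument for Theorem 1 applies. ∎

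The second way is to use small batches and wait for one whose examples all receive almost the same weight.

**Theorem 3.** *From an ordinary start, there is a schedule that whp reaches loss $o(1)$ using $e^{O(\Lambda)}$ examples.*

*Proof.* Lemma 5 gives a schedule of cost $e^{O(H)}$, so it remains to achieve $\exp O(\eta^{-1}\ln D)$. Use batches of size $n=\lceil40/\eta\rceil$ until the model is balanced. Then use one batch of size $D^2$ and stop. Whp all examples in this last batch are regular. The output is then within $o(1)$ of the sample means of the two sources, and whp these are within $o(1)$ of the truth.

To bound the wait, consider two consecutive iterations from any model. With probability at least $1/2$, the first batch lies in the ball $\|x\|\le2\sqrt D$. The resulting model has $\|u\|\le4\sqrt D$, so its $\lambda$ varies by at most $17D$ over that ball. By the pigeonhole principle, some subset of the ball has probability at least $D^{-4}$ and has $\lambda$ varying by at most $D^{-2}$.

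With probability at least $D^{-4n}-e^{-D/3}\ge D^{-4n}/2$, the whole second batch lies in this subset and satisfies Equation 3. Both $\ln w$ and $\ln(1-w)$ are 1-Lipschitz in $\lambda$, so both new means are $\bar x+O(D^{-3/2})$. It follows that

$$|q'|\le\eta\|\bar x\|^2+o(1)\le2\eta B^2+8\eta D/n+o(1)\le H/4,$$

and $\|u'\|\le\eta\|\bar x\|+o(1)\le\sqrt H$.

Each pair of iterations therefore produces a balanced model with conditional probability at least $D^{-4n}/4$. Whp this happens within $D^{5n}$ iterations. ∎

Theorems 2 and 3 show that the optimum in the Goal is $e^{\Theta(\Lambda)}$ for ordinary starts. The exponent is largest at $\eta=(\ln D/D)^{1/3}$, where $\Lambda=D^{1/3}\ln^{2/3}D$. If every batch must contain at least $D$ examples and $\eta=D^{-1/4}$, then Theorem 2 and Lemma 5 give the optimum $\exp\Theta(\sqrt D)$.

## 5 Fixed Data Sets and Certificates

We now show that $N^*$ is the sharp threshold for standard EM, and that a distribution-free certificate is no cheaper. Both results rest on a tail bound.

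**Lemma 6.** *Let $h$ be the value for an ordinary start. For every model with $\|u\|\ge\sqrt D/3$ and $q\ge2h\|u\|$, both $P(\lambda>-h^2)$ and $Ew$ are at most $(N^*)^{-1+o(1)}$.*

*Proof.* Fix $0<\kappa<1$. Except with probability $e^{-h^2}$, we have $\|x\|\ge\sqrt D-2h$, and hence $r(x)\le Ch^2$. Except with probability $\exp(-((1-\kappa)h-B)^2/(2v))$, we have $\langle x,u\rangle\le(1-\kappa)h\|u\|$. When both hold,

$$\lambda\le Ch^2-\kappa h\sqrt D/3\le-h^2,$$

because $h=o(\sqrt D)$. As $\kappa$ is arbitrary, the first bound follows. The second follows from $w\le\min\{1,e^\lambda\}$. ∎

**Theorem 4.** *Fix $0<\tau<1$ and an ordinary start, and run every iteration of EM on the same $N$ examples. If $N\ge(N^*)^{1+\tau}$, whp the output has loss $o(1)$. If $N\le(N^*)^{1-\tau}$, whp every iterate has loss at least $H$, however long EM is run.*

*Proof.* The first claim is Lemma 5. For the second, $\ln N=o(D)$, so whp

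$$\langle x_i,x_j\rangle=D\,1_{i=j}+o(D)\quad\text{uniformly in }i,j.\tag{8}$$

Passing to subsequences, we may assume that $N$ is constant or tends to infinity. If it is constant, every convex combination of the examples has squared norm at least $D/N-o(D)$, and we are done.

Let $N\to\infty$. By Lemma 6, whp every example has $\lambda\le-h^2$ in the first iteration. By Lemma 3 with $k=1$ and $V\ge D$, whp the largest entry of $p$ is at least $1/3$. Fix $J=\{j:p_j\ge1/40\}$ from this iteration, so that $|J|\le40$. The first iterate $(Xp,X\bar p)$ then satisfies

$$\max_j\bar p_j\le2/N,\qquad\|p\|^2\ge1/50,\qquad p_j\le\|p\|^2/4\ \text{ for }j\notin J.\tag{9}$$

Whenever Equation 9 holds, Equations 1 and 8 give

$$\lambda(x_j)=D\left(p_j-\|p\|^2/2\right)+o(D),$$

with an error bound that does not depend on the iteration. This is at most $-D/300$ for $j\notin J$. It is positive for the largest $p_j$, because $\max_jp_j\ge\|p\|^2$.

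The next $p$ therefore puts mass at most $2Ne^{-D/300}=o(1)$ outside $J$, and has squared norm at least $(1-o(1))/40$. The next $\bar p$ has entries at most $(1+o(1))/(N-40)$. So Equation 9 holds forever, and $\|a\|^2\ge D/60$ in every iteration. ∎

For a standard Gaussian start, Equation 4 puts the threshold at $\exp((1+o(1))\eta^2D/16)$. The gap from Theorem 3 can be very large. At $\eta=1/\ln D$, fresh batches succeed with $\exp O(\ln^2D)$ examples, while a fixed data set needs $\exp\Theta(D/\ln^2D)$. This supports the expectation in [9] that sampling step by step can save far more than choosing a single sample size.

VFEM is also meant to certify its loss without assuming that the data is Gaussian, and it may decline to do so. Call a learner *distribution-free* if, for every distribution on the ball $\|x\|\le D$, it has probability at most $\delta$ of certifying a model with loss above $\epsilon$. Here the loss is relative to infinite-data EM on that distribution, from the given start. The learner may process and reuse its examples in any way. To respect the bound on the range, let $\tilde P$ be $P$ conditioned on the ball. This changes every expectation used by EM by less than $e^{-D}$.

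**Theorem 5.** *Fix $0<\tau<1$ and an ordinary start. On $\tilde P$, a distribution-free learner certifies a model within $(N^*)^{1-\tau}$ examples with probability at most $2\delta+o(1)$.*

*Proof.* By the perturbation argument of Lemma 5, infinite-data EM on $\tilde P$ returns $(\theta_1,\theta_2)+o(1)$. In the manner of Bahadur and Savage [1], we add a rare atom. Let $y$ be the initial narrow mean, and let

$$Q=(1-\pi)\tilde P+\pi\,\delta_y,\qquad\pi=(N^*)^{-1+\tau/2},$$

where $\delta_y$ is the point mass at $y$.

Suppose a model satisfies the hypothesis of Lemma 6 and has $w(y)\ge1/2$, as the start does. One infinite-data iteration on $Q$ gives

$$\|a'-y\|\le\frac{2D\,E_{\tilde P}w}{\pi/2}=o(1),\qquad b'=E_Px+o(1).$$

The new model has $\|u'\|=(1+o(1))\|y\|$, $q'=(1+o(1))\|y\|^2$ and $\lambda'(y)>0$. Since $\|y\|\ge\sqrt D/2$, it satisfies the same suppositions. Infinite-data EM on $Q$ therefore stops by its second iteration, with $a=y+o(1)$.

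No model has loss at most $\epsilon$ for both $\tilde P$ and $Q$. Yet their first $(N^*)^{1-\tau}$ examples can be coupled to agree except with probability $\pi(N^*)^{1-\tau}=o(1)$. On $\tilde P$, an incorrect certificate has probability at most $\delta$. A correct one issued within this many examples would be incorrect for $Q$, and so has probability at most $\delta+o(1)$. ∎

## 6 Conclusion

A correct model, global convergence and a constant number of infinite-data iterations do not ensure that any polynomial sample schedule can reproduce EM's infinite-data output. For two Gaussians with slightly unequal known variances and typical random starts, we found the cost of the best fresh-sample schedule up to a constant in the exponent. We also found the threshold for a fixed data set, including that constant.

These mixtures are easy for a learner that trusts the model, since sorting examples by norm reveals their sources. The cost comes from following EM's updates, or from certifying EM's outcome without distributional assumptions. Schedules that partly reuse examples and offer no certificate fall outside our lower bounds, and their cost remains open.
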